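# On the Worst-Case Error of Hypergradient Computation: Smoothness Reverses the Ranking of Iterative and Implicit Differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bilevel problems whose lower level is the fixed-point equation of a $q$-contraction, and the two standard estimates of the hypergradient after $t$ iterations: iterative differentiation (ITD) and approximate implicit differentiation (AID). With $\kappa=1/(1-q)$, their known error bounds are $O(\kappa tq^t)$ and $O(\kappa^2q^t)$, which ranks AID first. We ask whether this ranking survives when the contraction is smoother than these bounds require, and find that it does not. If the second derivative is Lipschitz, the worst-case error of ITD is $\Theta(\sqrt\kappa\,tq^t)$. That of AID remains $\Theta(\kappa^2q^t)$, even when its linear system is solved exactly. Hence ITD is ahead until $t$ is of order $\kappa^{3/2}$. Neither method is optimal. The minimax error of deterministic methods with the same budget is $\Theta(\kappa^{3/2}q^t)$, and AID attains it once its last $\lceil\kappa\rceil$ iterations are replaced by Halpern steps. We also prove matching upper and lower bounds for every intermediate Hölder regularity.

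## 1. Introduction

Hyperparameter optimization, meta-learning and the training of equilibrium networks all need the gradient of a loss evaluated at the solution of an inner problem. In practice this *hypergradient* is estimated from a finite run of an inner solver, in one of two ways. Grazzi et al. (2020) bounded the error of both and ranked them by comparing the bounds.

Those bounds only ask the lower-level map to have a Lipschitz Jacobian. Typical maps, such as tanh layers or gradient steps on a logistic loss, are much smoother. We ask whether the extra smoothness affects the ranking. One might expect it not to, since neither method evaluates a second derivative of the map.

**The bilevel framework.** Let $E:\mathbb R^d\times\mathbb R^n\to\mathbb R$ and $\Phi:\mathbb R^d\times\mathbb R^n\to\mathbb R^d$ be continuously differentiable, and consider
$$
\min_\lambda\ f(\lambda):=E(w(\lambda),\lambda)\qquad\text{subject to}\qquad w(\lambda)=\Phi(w(\lambda),\lambda).\tag{1}
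$$
Here $\Phi(\cdot,\lambda)$ is a $q$-contraction for the Euclidean norm, and we put $\kappa=1/(1-q)$. Both methods first compute $w_i(\lambda)=\Phi(w_{i-1}(\lambda),\lambda)$ for $1\le i\le t$, from $w_0=0$.

1. *Iterative differentiation* (ITD) returns the gradient of $f_t(\lambda)=E(w_t(\lambda),\lambda)$. In reverse mode this takes $t$ vector-Jacobian products.
2. *Approximate implicit differentiation* (AID) evaluates at $w_t$ the formula for $\nabla f$ given by the implicit function theorem. Its linear system is solved by $k$ fixed-point steps (AID-FP) or by conjugate gradient (AID-CG).

With the other constants set to one and $k=t$, the bounds of Grazzi et al. are $O(\kappa tq^t)$ for ITD and $O(\kappa^2q^t)$ for AID-FP. Useful horizons have $t>\kappa$, so the second is smaller.

**Contributions.** Suppose that the second derivative of $\Phi(\cdot,\lambda)$ is $\gamma$-Hölder, where $\gamma=0$ means no assumption beyond a Lipschitz Jacobian. Put
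$$s=\kappa^{1/(1+\gamma)}.$$
We determine the following worst-case errors up to absolute constants, for $t$ evaluations of $\Phi$ and $t$ vector-Jacobian products.

| | $\gamma=0$ | $0\le\gamma\le1$ | $\gamma=1$ |
|---|---|---|---|
| AID-FP | $\kappa^2q^t$ | $\kappa^2q^t$ | $\kappa^2q^t$ |
| ITD | $\kappa tq^t$ | $s\,tq^t$ | $\sqrt\kappa\,tq^t$ |
| best deterministic method | $\kappa^2q^t$ | $s\,\kappa q^t$ | $\kappa^{3/2}q^t$ |

The table holds whenever $q^t\le s^{-2}$. For smaller $t$, the worst-case error of every deterministic method is at least a positive absolute constant. In more detail:

- We improve the ITD bound by the factor $\kappa/s$. No solver that stays in the span of its evaluations of $\Phi$ does better when it is unrolled.
- We show that AID gains nothing from smoothness, with fixed-point steps, conjugate gradient or an exact linear solve. So for $\gamma>0$ the ranking is reversed when $t\ll\kappa^2/s$.
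- We give a variant of AID that stores one additional vector, and prove it minimax optimal for every budget.

The first column also settles the tightness of the ITD and AID-FP bounds of Grazzi et al. in $\kappa$ and $t$, which they left open.

**Related Work.** Convergence of the derivatives of a contractive iteration goes back at least to Gilbert (1992). For AID see Pedregosa (2016) and Liao et al. (2018), and for truncated ITD see Shaban et al. (2019). Grazzi et al. (2024) extend the comparison of ITD and AID to piecewise smooth maps. Scieur et al. (2022) analyse the factor $t$ in the ITD error on quadratic problems. They also give a lower bound for unrolled first-order methods, which does not contain this factor. Mehmood et al. (2026) study the initial growth of the ITD error and its truncation. To our knowledge, neither the improved dependence on $\kappa$ nor the reversal has been observed before.

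For computing the fixed point itself, the plain iteration is optimal in distance, while variants of Halpern's iteration are optimal in residual (Lieder, 2021; Park and Ryu, 2022). This remains true with access to derivatives (Jang and Ryu, 2026). Chen et al. (2026) prove lower bounds for finding stationary points of bilevel problems, which is a different task from estimating one hypergradient. Our general lower bound uses the chain and resisting-oracle technique of Nemirovsky and Yudin (1983).

The pointwise inequality behind our upper bounds is a variant of known ones. Glaeser (1963) bounds the derivative of a nonnegative function in terms of its value. Nesterov (2021) applies this idea to the third derivative of a convex function. A bound for nonsymmetric monotone operators, which relies on the symmetry of the second derivative as ours does, is Lemma 4.14 of arXiv:2612.10213. We need a two-point version that measures loss of length, because such losses telescope along both the forward and the reverse pass.

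## 2. Theoretical Analysis

We treat ITD in Section 2.1, AID in Section 2.2 and arbitrary methods in Section 2.3. All proofs are in the appendices.

**Notations.** Norms are Euclidean norms and the induced operator norms. We assume $\kappa\ge4$ and set $m=\lceil\kappa\rceil$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. We fix the point $\lambda$ at which the hypergradient is wanted, omit it from the arguments, and write
$$w_*=w(\lambda),\qquad F=\Phi(\cdot,\lambda),\qquad J=\partial_1\Phi(\cdot,\lambda),\qquad Z=\partial_2\Phi(\cdot,\lambda).$$

The first assumption is that of Grazzi et al. with all constants equal to one.

**Assumption A.**

1. $F$ is a $q$-contraction on $\mathbb R^d$ and $\|w_*\|\le1$.
2. $J$, $Z$, $\nabla_1E$ and $\nabla_2E$ are $1$-Lipschitz functions of $w$.
3. $\|Z(w)\|\le1$ and $\|\nabla_1E(w)\|\le1$ whenever $\|w\|\le2$.

**Assumption B** (for $0<\gamma\le1$). $F$ is twice differentiable and $\|F''(a)-F''(b)\|\le\|a-b\|^\gamma$ for all $a,b$.

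Let $\mathcal P_0$ be the class of triples $(\Phi,E,\lambda)$, in all dimensions, that satisfy Assumption A. Let $\mathcal P_\gamma$ be the subclass that also satisfies Assumption B. Replacing the ones by other fixed numbers only changes the constants in our upper bounds. Up to such a constant, Assumption B holds with $\gamma=1$ for tanh layers and for gradient steps on a regularized logistic loss.

Our main tool says that a smooth contraction cannot strongly couple three vectors whose lengths it almost preserves.

**Lemma 2.1.** *Consider a problem in $\mathcal P_\gamma$. Let $h=\|a-b\|\le1/s$ and $h^+=\|F(a)-F(b)\|$. Then, for all $p,u\in\mathbb R^d$,*
$$
\begin{aligned}
|\langle p,(J(a)-J(b))u\rangle|\le3s\Big[&\big(\|p\|-\|J(a)^\top p\|\big)\|u\|\,h\\
&+\|p\|\big(\|u\|-\|J(b)u\|\big)h+\|p\|\|u\|\,(h-h^+)\Big].
\end{aligned}
$$

If each of the three vectors loses a fraction $O(1/\kappa)$ of its length, the right-hand side is $O(s/\kappa)\|p\|\|u\|h$. Lipschitz continuity of $J$ only gives $\|p\|\|u\|h$.

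### 2.1. Iterative Differentiation

For $0\le k\le t$, let $g^{\rm ITD}_{t,k}$ be the result of differentiating through the last $k$ iterations, with $w_{t-k}$ treated as a constant. Full ITD is $g^{\rm ITD}_{t,t}=\nabla f_t(\lambda)$.

**Theorem 2.1** (ITD bound). *For every problem in $\mathcal P_\gamma$ and $0\le k\le t$,*
$$\|g^{\rm ITD}_{t,k}-\nabla f(\lambda)\|\le14\,s(\kappa+k)\,q^t+2\kappa q^k.$$

The ITD error is a sum of one term per iteration. By Lemma 2.1, a term is large only if the lower-level error or the backpropagated vector shrinks at that iteration by more than the guaranteed factor $q$. Such excess shrinkage cannot be undone, so its total is bounded.

A *span solver* produces, for each $\lambda$, points
$$w_0(\lambda)=0,\qquad w_i(\lambda)\in\operatorname{span}\{\Phi(w_j(\lambda),\lambda):j<i\}.$$
This covers the plain iteration, relaxation, momentum, Halpern's iteration and Anderson acceleration.

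**Theorem 2.2** (ITD lower bound). *Suppose that $q^t\le s^{-2}$. There is a problem in $\mathcal P_\gamma$ such that, for every span solver, the function $f_t(\lambda)=E(w_t(\lambda),\lambda)$ satisfies*
$$\|\nabla f_t(\lambda)-\nabla f(\lambda)\|\gtrsim s\,tq^t.$$
*For $\gamma=1$, the derivatives of $\Phi$ of each positive order can moreover be bounded by a constant that depends only on the order.*

The hypothesis implies $t>\kappa$, so the two theorems match for $k=t$. The last sentence shows that the gain stops at $\gamma=1$.

### 2.2. Approximate Implicit Differentiation

For $a\in\mathbb R^d$ and $k\in\mathbb N\cup\{\infty\}$, put
$$g_k(a)=\nabla_2E(a)+Z(a)^\top\sum_{0\le j<k}\big(J(a)^\top\big)^j\,\nabla_1E(a).$$
Then $\nabla f(\lambda)=g_\infty(w_*)$. AID-FP returns $g_k(w_t)$, and AID with an exact linear solve returns $g_\infty(w_t)$. Since $J$ need not be symmetric, AID-CG means conjugate gradient on the normal equations, started at zero.

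**Proposition 2.1.** *Consider a problem in $\mathcal P_\gamma$. Let $h=\|a-w_*\|\le1$ and $h^+=\|F(a)-w_*\|$. Then $\|g_k(a)-g_\infty(a)\|\le\kappa q^k$, and $\|g_\infty(a)-\nabla f(\lambda)\|$ is at most each of*

1. $(1+\kappa)^2h$;
2. $12\,s\kappa^2(h-h^+)$;
3. $6\,s\kappa h$, *provided that $J(w)$ is symmetric for every $w$.*

The first estimate is that of Grazzi et al., and gives $O(\kappa^2q^t+\kappa q^k)$ for AID-FP. No amount of smoothness improves it.

**Theorem 2.3** (AID lower bound). *For every $T\in\mathbb N$ there is a pair $(\Phi,E)$ with the following property. For each $t\le T$ with $q^t\le1/\kappa$, there is a $\lambda$ such that $(\Phi,E,\lambda)$ lies in every $\mathcal P_\gamma$ and*
$$\|g_k(w_t)-\nabla f(\lambda)\|\gtrsim\kappa^2q^t\qquad\text{for all }\kappa\le k\le\infty.$$
*The same bound holds for AID-CG after any positive number of steps. The derivatives of $\Phi$ of each positive order are bounded by a constant that depends only on the order.*

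The second estimate of Proposition 2.1 suggests a remedy. Since $h-h^+\le\|a-F(a)\|$, AID should be applied at a point with a small residual. The plain iteration only guarantees a residual of order $q^t$. Anchoring gains a factor $\kappa$.

> **Algorithm 1** (Anchored AID). Given $t$ and $k$, let $r=\min\{t,m\}$.
> 1. Run $t-r$ plain iterations from $0$, and set $a_0=w_{t-r}$.
> 2. For $j=1,\dots,r$, set $a_j=\frac1{j+1}a_0+\frac j{j+1}F(a_{j-1})$.
> 3. Return $g_k(a_r)$.

**Theorem 2.4** (Anchored AID bound). *On $\mathcal P_\gamma$, for all $t,k\ge0$, the error of Algorithm 1 is at most*
$$\min\{3\kappa,\ 120\,s\kappa q^t+\kappa q^k\}.$$

### 2.3. Arbitrary Methods

We now let a method know $E$, $q$ and $\gamma$, and access $\Phi$ through two kinds of calls, at points $(w,\lambda')$ of its choice.

- A *forward call* returns the value of $\Phi$ and one product $\partial_1\Phi\,x+\partial_2\Phi\,\xi$.
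- A *reverse call* returns one pair $(\partial_1\Phi^\top p,\ \partial_2\Phi^\top p)$.

Calls may be chosen adaptively and in any order. Truncated ITD, AID-FP and Algorithm 1 each use $t$ forward and $k$ reverse calls.

**Theorem 2.5** (General lower bound). *For every deterministic method that makes at most $N$ calls, there is a problem in $\mathcal P_\gamma$ on which its error is*
$$\gtrsim\kappa\min\{1,sq^t\}+\kappa q^k,$$
*where $t$ and $k$ are the numbers of forward and reverse calls that it makes on that problem.*

**Corollary 2.1.** *Among deterministic methods on $\mathcal P_\gamma$, Algorithm 1 is minimax optimal up to an absolute constant for every budget $(t,k)$. With $N$ calls in total, the minimax error is $\asymp\kappa\min\{1,\sqrt{sq^N}\}$.*

### 2.4. Discussion

Let $k=t$ and $q^t\le s^{-2}$. The worst-case error of AID-FP divided by that of ITD is $\asymp\kappa^2/(st)$. For $\gamma=0$ this is $\kappa/t$, which confirms the ranking of Grazzi et al. under their own assumptions. For $\gamma=1$ it is $\kappa^{3/2}/t$. At horizons $t\asymp\kappa\log\kappa$, which suffice for any accuracy polynomial in $1/\kappa$, ITD is then ahead by a factor of order $\sqrt\kappa/\log\kappa$. AID catches up when $q^t=e^{-\Theta(\sqrt\kappa)}$, and it remains the better of the two as $t\to\infty$ with $q$ fixed.

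All these methods have the same linear rate, so their iteration counts differ less than their errors. Take $\gamma=1$, fix the accuracy and let $\kappa\to\infty$. Then AID-FP needs $(2+o(1))\kappa\log\kappa$ iterations, while ITD and Algorithm 1 need $(\frac32+o(1))\kappa\log\kappa$. We have not optimized the constants, and the reversal is a statement about large $\kappa$.

Proposition 2.1 also limits where AID can fail. By its third estimate, AID already satisfies the bound of Theorem 2.4 when $F$ is a gradient step. The bad case therefore needs a fixed-point map with a nonsymmetric Jacobian. Moreover, the second estimate telescopes:
$$\sum_{i\ge t}\|g_\infty(w_i)-\nabla f(\lambda)\|\le12\,s\kappa^2q^t.$$
Thus at a fixed $\lambda$, the mean error over $m$ consecutive horizons starting at $t$ is $O(s\kappa q^t)$. The dependence of $\lambda$ on $t$ in Theorem 2.3 cannot be avoided.

## 3. Conclusions

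We determined the worst-case error of ITD, of AID and of the best deterministic method for contractions of every regularity between a Lipschitz first and a Lipschitz second derivative. Smoothness helps ITD, which spreads the effect of the nonlinearity over a whole trajectory. It does not help AID at a prescribed iterate, but a short anchored phase makes AID optimal while keeping its memory independent of $t$. Our lower bounds concern a class of problems whose dimension may grow with the horizon, and they do not predict the behaviour of a particular model. We do not know whether Theorem 2.5 extends to randomized methods.

# Appendix

Appendix A proves the upper bounds and Appendix B the lower bounds. We use the following consequences of $\kappa\ge4$:
$$2\le\sqrt\kappa\le s\le\kappa,\qquad q^\kappa\ge(3/4)^4,\qquad q^m\ge1/5,\qquad(1-2/\kappa)^{m-1}\ge1/16.$$
In particular, $q^t\le1/\kappa$ implies $t>\kappa$.

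## A. Proofs of the Upper Bounds

### Proof of Lemma 2.1

If $\gamma=0$, then $s=\kappa$, and the first term on the right is already at least $3\|p\|\|u\|h$. The claim follows because $J$ is $1$-Lipschitz.

Let $\gamma>0$. For a pair $\omega=(p,x)\in\mathbb R^d\times\mathbb R^d$, define the quadratic form
$$R_w(\omega)=\tfrac12\big(\|p\|^2+\|x\|^2\big)-\langle p,J(w)x\rangle.$$
Since $\|J(w)\|\le q$, we have $R_w(\omega)\ge\|p\|\|x\|/\kappa$ at every $w$. Let $z$ be a unit vector and $|\tau|\le1/s$. By Assumption B and $s^{1+\gamma}=\kappa$,
$$R_{w+\tau z}(\omega)=R_w(\omega)-\tau\langle p,F''(w)[x,z]\rangle+\varepsilon,\qquad|\varepsilon|\le\|p\|\|x\|/\kappa.$$
The left-hand side is at least $|\varepsilon|$. Taking $\tau=\pm1/s$ therefore gives
$$|\langle p,F''(w)[x,z]\rangle|\le sR_w(\omega).\tag{2}$$
Inserting (2) in the same expansion yields
$$R_{w'}(\omega)\le3R_w(\omega)\qquad\text{if }\|w'-w\|\le1/s.\tag{3}$$
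Now apply (2) to $\omega_1+\omega_2$ and $\omega_1-\omega_2$, where $\omega_j=(p_j,x_j)$. Subtracting and using the parallelogram law for $R_w$, we get
$$|\langle p_1,F''(w)[x_2,z]\rangle+\langle p_2,F''(w)[x_1,z]\rangle|\le s\big(R_w(\omega_1)+R_w(\omega_2)\big).\tag{4}$$

Given three pairs $\omega_1,\omega_2,\omega_3$ of unit vectors, put
$$\beta_1=\langle p_1,F''(w)[x_2,x_3]\rangle,\quad\beta_2=\langle p_2,F''(w)[x_1,x_3]\rangle,\quad\beta_3=\langle p_3,F''(w)[x_1,x_2]\rangle.$$
Since $F''(w)$ is symmetric in its two arguments, (4) gives $|\beta_i+\beta_j|\le s(R_w(\omega_i)+R_w(\omega_j))$ for $i\ne j$. As in the classical formula for Christoffel symbols, we write $2\beta_1=(\beta_1+\beta_2)+(\beta_1+\beta_3)-(\beta_2+\beta_3)$ and obtain
$$|\beta_1|\le s\big(R_w(\omega_1)+R_w(\omega_2)+R_w(\omega_3)\big).\tag{5}$$

In the statement of the lemma we may assume $h>0$ and $\|p\|=\|u\|=1$. Take $p_1=p$, $x_2=u$ and $x_3=(a-b)/h$. Let $x_1$, $p_2$ and $p_3$ be unit vectors in the directions of $J(a)^\top p$, $J(b)u$ and $F(a)-F(b)$, chosen arbitrarily if these vanish. For $w$ on the segment $[b,a]$, (3) gives
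$$R_w(\omega_1)\le3\big(1-\|J(a)^\top p\|\big),\qquad R_w(\omega_2)\le3\big(1-\|J(b)u\|\big).$$
The mean of $R_w(\omega_3)$ over the segment is $1-h^+/h$. The mean of $\beta_1$ is $\langle p,(J(a)-J(b))u\rangle/h$. Averaging (5) proves the lemma. ∎

### Proof of Theorem 2.1

Fix a unit vector $\xi\in\mathbb R^n$ and let $u=w'(\lambda)\xi$. Subscripts $i$ and $*$ on $J$ and $Z$ denote evaluation at $w_i$ and $w_*$. From $u=J_*u+Z_*\xi$ we get
$$\|u\|\le\kappa,\qquad\|u\|-\|J_*u\|\le1.\tag{6}$$
Let $h_i=\|w_i-w_*\|\le q^i$, so that $\|w_i\|\le2$. Define $u_{t-k}=0$ and $u_{i+1}=J_iu_i+Z_i\xi$ for $t-k\le i<t$. Then $\|u_i\|\le\kappa$ and
$$\langle g^{\rm ITD}_{t,k},\xi\rangle=\langle\nabla_2E(w_t),\xi\rangle+\langle\nabla_1E(w_t),u_t\rangle.$$
With $\Delta_i=u_i-u$, Assumption A gives
$$|\langle g^{\rm ITD}_{t,k}-\nabla f(\lambda),\xi\rangle|\le(1+\kappa)q^t+\|\Delta_t\|.\tag{7}$$

Let $i_0$ be the first index in $\{t-k,\dots,t\}$ with $q^{i_0}\le1/s$, or $i_0=t$ if there is none. Either $i_0=t-k$ or $q^{i_0-1}>1/s$. Hence
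$$q^{t-i_0}\le q^k+sq^{t-1}.$$
Take a unit vector $p_t$ with $\langle p_t,\Delta_t\rangle=\|\Delta_t\|$. Set $p_i=J_i^\top p_{i+1}$ and $n_i=\|p_i\|\le q^{t-i}$. Since $\Delta_{i+1}=J_i\Delta_i+(J_i-J_*)u+(Z_i-Z_*)\xi$,
$$\|\Delta_t\|=\langle p_{i_0},\Delta_{i_0}\rangle+\sum_{i=i_0}^{t-1}\langle p_{i+1},(Z_i-Z_*)\xi\rangle+\sum_{i=i_0}^{t-1}\langle p_{i+1},(J_i-J_*)u\rangle.\tag{8}$$
The first term is at most $2\kappa(q^k+sq^{t-1})$. Each sum has at most $k$ terms, and $n_{i+1}h_i\le q^{t-1}$. So the first sum is at most $kq^{t-1}$.

In the second sum we have $h_i\le1/s$. By Lemma 2.1 and (6), its $i$-th term is at most
$$3s\big[\kappa(n_{i+1}-n_i)h_i+n_{i+1}h_i+\kappa\,n_{i+1}(h_i-h_{i+1})\big].$$
The sequence $\pi_i=n_i/q^{t-i}$ is nondecreasing, the sequence $\theta_i=h_i/q^i$ is nonincreasing, and both lie in $[0,1]$. Moreover,
$$
\begin{aligned}
(n_{i+1}-n_i)h_i&\le q^{t-1}(\pi_{i+1}-q\pi_i)\le q^{t-1}(\pi_{i+1}-\pi_i+1/\kappa),\\
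n_{i+1}(h_i-h_{i+1})&\le q^{t-1}(\theta_i-q\theta_{i+1})\le q^{t-1}(\theta_i-\theta_{i+1}+1/\kappa).
\end{aligned}
$$
The differences telescope, so the second sum in (8) is at most $3s(2\kappa+3k)q^{t-1}$. Altogether, the right-hand side of (7) is at most $10s(\kappa+k)q^{t-1}+2\kappa q^k$. Since $q\ge3/4$ and $\xi$ is arbitrary, the theorem follows. ∎

### Proof of Proposition 2.1

The bound on $g_k-g_\infty$ is the tail of a geometric series. Let $\xi$ and $u$ be as above, and let $v=(I-J(a)^\top)^{-1}\nabla_1E(a)$. Then
$$\|v\|\le\kappa,\qquad\|v\|-\|J(a)^\top v\|\le1.$$
Put $X=\langle v,(J(a)-J_*)u\rangle$. The equations for $u$ and $v$ give
$$X=\langle v,Z_*\xi\rangle-\langle\nabla_1E(a),u\rangle.\tag{9}$$
Consequently,
$$
\begin{aligned}
\langle g_\infty(a)-\nabla f(\lambda),\xi\rangle={}&\langle\nabla_2E(a)-\nabla_2E(w_*),\xi\rangle+\langle v,(Z(a)-Z_*)\xi\rangle\\
&+\langle\nabla_1E(a)-\nabla_1E(w_*),u\rangle+X.
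\end{aligned}
$$
The absolute value of this expression is at most $(1+2\kappa)h+|X|$.

*First estimate.* This follows from $|X|\le\kappa^2h$.

*Second estimate.* If $h>1/s$, then (9) gives $|X|\le2\kappa\le2s\kappa h$. If $h\le1/s$, Lemma 2.1 gives $|X|\le6s\kappa h+3s\kappa^2(h-h^+)$. In both cases the error is at most $9s\kappa h+3s\kappa^2(h-h^+)$. It remains to note that $h^+\le qh$, so $h\le\kappa(h-h^+)$.

*Third estimate.* It suffices to show $|X|\le3s\kappa h$. This has been done if $\gamma=0$ or $h>1/s$. Otherwise, apply (4) to $\omega_1=(v,v)$ and $\omega_2=(u,u)$. The two terms on its left are equal because $J$ is symmetric. Also,
$$R_a(\omega_1)=\langle v,\nabla_1E(a)\rangle\le\kappa,\qquad R_{w_*}(\omega_2)=\langle u,Z_*\xi\rangle\le\kappa.$$
By (3), $|\langle v,F''(w)[u,z]\rangle|\le3s\kappa$ for every $w\in[w_*,a]$ and unit $z$. Integrating along the segment gives the claim. ∎

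### Proof of Theorem 2.4

By induction, $\|a_j-w_*\|\le\|a_0-w_*\|\le1$. So $g_k(a_r)$ and $\nabla f(\lambda)$ both have norm at most $1+\kappa$, and the error is at most $3\kappa$. If $t<m$, then $q^t\ge1/5$ and nothing more is needed.

Let $t\ge m$. Lieder (2021) proves that, for a nonexpansive map $F$ on a Hilbert space with a fixed point $w_*$, the iteration in step 2 satisfies
$$\|a_j-F(a_j)\|\le\frac{2\|a_0-w_*\|}{j+1}.$$
Hence $\|a_m-F(a_m)\|\le2q^{t-m}/\kappa\le10q^t/\kappa$. Now apply the second estimate of Proposition 2.1, with $h-h^+\le\|a_m-F(a_m)\|$. ∎

## B. Proofs of the Lower Bounds

We identify $\mathbb C^L$ with $\mathbb R^{2L}$. All the hard problems are built from
$$\psi(y)=\sqrt{1+\|y\|^2}\qquad\text{and}\qquad\Psi(y,z)=\frac{e^{\mathrm iz}\,y}{\psi(y)}\quad(y\in\mathbb C^L,\ z\in\mathbb R),$$
where $\psi$ is defined on any Euclidean space.

**Lemma B.1.** *The maps $\psi$ and $\Psi$ are $1$-Lipschitz, and their derivatives of each positive order are bounded independently of the dimension. Let $K\ge3$ bound those of orders two and three, and put*
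$$c=\frac1{2K},\qquad\eta=\frac c\kappa.$$
*For $G\in\{\psi,\Psi\}$, the maps $x\mapsto G(cx)/c$ and $x\mapsto\eta\,G(sx)/s$ have a second derivative that is bounded by $1/2$ and is $\gamma$-Hölder with constant $1$.*

*Proof.* We have $\nabla\psi=y/\psi$ and $\nabla^2\psi=\psi^{-1}(I-\nabla\psi\nabla\psi^\top)$. By induction, the $j$-th derivative of $\psi$ along unit vectors equals $\psi^{1-j}$ times a fixed polynomial in the inner products of these vectors and $\nabla\psi$. This bounds the derivatives of $\psi$ and of $\Psi=e^{\mathrm iz}\nabla\psi$. By the Cauchy–Schwarz inequality,
$$\|\Psi'(y,z)[\dot y,\dot z]\|\le\frac{\|\dot y\|+\|y\||\dot z|}{\psi(y)}\le\sqrt{\|\dot y\|^2+\dot z^2}.$$

The second derivative of the first rescaled map is bounded by $cK=1/2$. Over a distance $h$ it varies by at most $\min\{1,h\}\le h^\gamma$. That of the second map is bounded by $\eta sK=s/(2\kappa)$, and it varies by at most $(s/\kappa)\min\{1,sh\}\le(s/\kappa)(sh)^\gamma=h^\gamma$. ∎

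### Proof of Theorem 2.2

The fixed point will be a chain whose links rotate with $\lambda$, and $E$ will read a part of the chain that the solver has not reached.

The hypothesis gives $t>\kappa$, hence $t\ge m$ and $t\ge5$. Put $l=\lceil2t/3\rceil$ and $L=t+m-1$. Then $t-l\ge t/5$ and $L\le2t$. Let $w=(y_0,\dots,y_L,z)\in\mathbb C^{L+1}\times\mathbb R$ and $\bar y=(y_l,\dots,y_L)$, and set
$$\mu=1-\eta+\eta\,\frac{e^{\mathrm isz}}{\psi(s\bar y)}.$$
For $\lambda\in\mathbb R$, define $\Phi(w,\lambda)=(y^+,z^+)$ by
$$
y_0^+=\kappa^{-1/2},\qquad y_{j+1}^+=\begin{cases}q\,y_j&0\le j<l,\\ q\mu\,y_j&l\le j<L,\end{cases}\qquad z^+=q(1-\eta)z+\lambda.
$$
Let $E=m^{-1/2}\sum_{j=t}^L\operatorname{Im}y_j$. We evaluate the hypergradient at $\lambda=0$.

*The problem lies in $\mathcal P_\gamma$.* We have
$$\big(\mu\bar y,\ (1-\eta)z\big)=(1-\eta)(\bar y,z)+\eta\big(\Psi(s\bar y,sz)/s,\ 0\big),$$
which is a convex combination of nonexpansive maps. So $F$ is a $q$-contraction, and Lemma B.1 gives the required smoothness. Let $\mu(\lambda)$ denote the value of $\mu$ at the fixed point $w(\lambda)$. Then $|\mu(\lambda)|\le1$ and
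$$y_j(\lambda)=\kappa^{-1/2}q^j\mu(\lambda)^{\max\{j-l,0\}},\qquad z(\lambda)=\frac{\lambda}{1-q(1-\eta)}.$$
At $\lambda=0$ this gives $\|w_*\|^2\le\kappa^{-1}/(1-q^2)\le1$. The remaining conditions are immediate.

*The unrolled derivative vanishes.* By induction, the $i$-th iterate of a span solver has $y_j=0$ for $j\ge i$, whatever $\lambda$ is. Thus $f_t\equiv0$.

*The true derivative is large.* At the fixed point, $s^2\|\bar y\|^2\le s^2q^{2l}\le q^{t/3}$. Also $z(0)=0$ and $z'(0)\ge\kappa/2$. So $\mu(0)$ is real, and
$$0\le1-\mu(0)\le\tfrac12\eta\,q^{t/3},\qquad\operatorname{Im}\mu'(0)\ge\frac{cs}3,\tag{10}$$
where the second inequality uses $\operatorname{Im}\mu'(0)=\eta s\,z'(0)/\psi(s\bar y)$. Therefore
$$L(1-\mu(0))\le c\,(t/\kappa)\,e^{-t/(3\kappa)}\le1/2,$$
and $\mu(0)^L\ge1/2$. It follows that
$$
f'(0)=\frac{\operatorname{Im}\mu'(0)}{\sqrt{m\kappa}}\sum_{j=t}^Lq^j(j-l)\,\mu(0)^{j-l-1}\ \ge\ \frac{cs}3\cdot\frac{q^t}5\cdot\frac t5\cdot\frac12.
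$$

*Higher derivatives for $\gamma=1$.* Here $s^2=\kappa$, and we may instead take
$$\mu=\frac{e^{\mathrm icz/s}}{\psi(c\bar y)},\qquad z^+=q^{3/2}z+\lambda.$$
The map $(\bar y,z)\mapsto(\Psi(c\bar y,cz/s)/c,\ \sqrt q\,z)$ is nonexpansive because $s^{-2}+q=1$. By Lemma B.1 it has the required smoothness, and its derivatives have bounds that depend only on their order. We still have $z'(0)\ge\kappa/2$. The inequalities (10) now follow from $1-\mu(0)\le c^2\|\bar y\|^2/2$ and $\operatorname{Im}\mu'(0)=cz'(0)/(s\,\psi(c\bar y))$. The rest is unchanged. ∎

### Proof of Theorem 2.3

Here the lower-level error travels down a delay line. When it reaches the end, it rotates a slowly contracting plane.

Let $w=(z_0,\dots,z_T,y)\in\mathbb R^{T+1}\times\mathbb C$ and $E=\operatorname{Im}y$. With $\lambda$ in the same space as $w$, put
$$\Phi(w,\lambda)=q\big(0,\ z_0,\dots,z_{T-1},\ \Psi(cy,cz_T)/c\big)+\lambda.$$
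By Lemma B.1, this is a $q$-contraction with the stated smoothness.

Let $e_j$ be the coordinate vector of $z_j$, and take $\lambda=e_{T-t}-qe_{T-t+1}$. Then
$$w_*=e_{T-t},\qquad w_i=w_*-q^ie_{T-t+i}\quad(0\le i\le t).$$
In particular, the problem lies in every $\mathcal P_\gamma$. At any point with $y=0$, the Jacobian $J$ is block diagonal, and its block on the $y$-plane is multiplication by $qe^{\mathrm icz_T}$. We have $z_T=0$ at $w_*$ and $z_T=-q^t$ at $w_t$.

Let $\xi$ be the coordinate vector of $\operatorname{Re}y$, and put $\theta=cq^t\le1/(6\kappa)$. Then
$$\langle\nabla f(\lambda),\xi\rangle=0,\qquad\langle g_k(w_t),\xi\rangle=-\sum_{0\le j<k}q^j\sin(j\theta).$$
For $k\ge\kappa$ we have $\sum_{j<k}jq^j\ge q^\kappa m(m-1)/2\ge\kappa^2/9$. Also $\sum_{j\ge0}j^3q^j\le6\kappa^4$. Since $\sin x\ge x-x^3/6$ for $x\ge0$,
$$\sum_{0\le j<k}q^j\sin(j\theta)\ge\frac{\theta\kappa^2}9-\theta^3\kappa^4\ge\frac c{12}\,\kappa^2q^t.$$

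Finally, let $A=I-J(w_t)^\top$. The $y$-plane contains $\nabla_1E$ and is invariant under $A$ and $A^\top$. On this plane $A^\top A$ is a multiple of the identity. So conjugate gradient on the normal equations terminates in one step, and AID-CG returns $g_\infty(w_t)$. ∎

### Proof of Theorem 2.5

We build two problems, indexed by a sign, whose hypergradients are far apart and which the method cannot distinguish. Each is the direct sum of two blocks of dimension $3N+2m+2$:
$$\Phi_\pm(w,\lambda)=\big(F^1_\pm(w^1),\,F^2_\pm(w^2)\big)+\lambda,\qquad E=\frac{\langle e_0,w^1\rangle+\langle b,w^2\rangle}{\sqrt2},$$
where $e_0$ and $b$ are unit vectors. We work at $\lambda=0$ and write $f_\pm=(f^1_\pm+f^2_\pm)/\sqrt2$. We first describe the blocks for given $t$ and $k$, omitting the superscripts on $w$.

*First block.* Let $L=t+m+1$, let $e_0,\dots,e_L$ be orthonormal, and let $P$ be the projector onto $\operatorname{span}\{e_{t+2},\dots,e_L\}$. With $\bar q=1-2/\kappa$, define
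$$Ue_0=\bar qe_0,\qquad Ue_j=qe_{j+1}\ \ (1\le j\le t+1),\qquad Ue_j=\bar qe_{j+1}\ \ (t+2\le j<L).$$
Let $U$ vanish on the orthogonal complement of $e_0,\dots,e_{L-1}$, and put
$$F^1_\pm(w)=Uw+\frac{e_1}{2\sqrt\kappa}\pm\frac\eta s\big(\psi(sPw)-1\big)e_0.$$
The Jacobian maps $\operatorname{span}\{e_1,\dots,e_{t+1}\}$ into $\operatorname{span}\{e_2,\dots,e_{t+2}\}$ with norm $q$. It maps the orthogonal complement into $\operatorname{span}\{e_0,e_{t+3},\dots,e_L\}$ with norm at most $\bar q+\eta\le q$. So $F^1_\pm$ is a $q$-contraction, and Lemma B.1 gives the required smoothness.

Let $x_j=\langle e_j,w_*\rangle$. For $j\ge1$ these coordinates do not depend on the sign, and $0<x_j\le q^{j-1}/(2\sqrt\kappa)$. Put $\rho=\|Pw_*\|\le1/2$. Then $|x_0|\le c\rho/2$, so $\|w_*\|\le1$. Moreover,
$$x_j=\frac{q^{t+1}\,\bar q^{\,j-t-2}}{2\sqrt\kappa}\qquad(t+2\le j\le L).$$
Since $\bar q^{\,m-1}\ge1/16$, we have $\rho\gtrsim q^t$. For the same reason, each of the $m$ nonzero coordinates $\xi_j$ of the unit vector $\xi=Pw_*/\rho$ is at least $1/(16\sqrt m)$.

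The Jacobian at the fixed point is
$$J_*=U\pm\eta\,\frac{s\rho}{\sqrt{1+s^2\rho^2}}\;e_0\xi^\top.$$
The solution of $u=J_*u+\xi$ has $Pu=\sum_{j\ge0}U^j\xi$. Its $e_0$-coordinate is therefore
$$\langle\nabla f^1_\pm(0),\xi\rangle=\pm\frac c2\,\frac{s\rho}{\sqrt{1+s^2\rho^2}}\sum_{t+2\le j\le i\le L}\bar q^{\,i-j}\xi_i\xi_j.$$
The last sum has at least $m^2/2$ terms, each at least $16^{-3}/m$. Thus
$$\|\nabla f^1_+(0)-\nabla f^1_-(0)\|\gtrsim\kappa\min\{1,sq^t\}.\tag{11}$$

*Second block.* Let $e'_1,\dots,e'_{2m+k}$ be orthonormal and $b=m^{-1/2}(e'_1+\dots+e'_m)$. Define $V_\pm e'_j=qe'_{j+1}$ for $j<2m+k$, except that $V_\pm e'_{m+k}=\pm qe'_{m+k+1}$. Let $V_\pm$ vanish on the orthogonal complement of $e'_1,\dots,e'_{2m+k-1}$, and put $F^2_\pm(w)=V_\pm^\top w$.

This is a linear $q$-contraction with fixed point $0$, and $\nabla f^2_\pm(0)=\sum_{j\ge0}V_\pm^jb$. For each of the $m$ indices $j>m+k$, the $e'_j$-coordinate of this vector is $\pm m^{-1/2}\sum_{i=1}^mq^{j-i}$. Its absolute value is at least $\sqrt m\,q^{k+2m}$. Hence
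$$\|\nabla f^2_+(0)-\nabla f^2_-(0)\|\ge\tfrac2{25}\,\kappa q^k.\tag{12}$$
Both direct sums lie in $\mathcal P_\gamma$.

*The resisting oracle.* Fix $e_0,e_1$ and $e'_1,\dots,e'_m$ in advance, which determines $E$. The other vectors are chosen while the method runs. Each new vector is taken orthogonal to those already chosen in its block, and to the components in that block of all vectors $w,x,p$ submitted so far. The dimension is large enough for this. The order is as follows.

- On receiving the $i$-th forward call, and before answering it, choose $e_{i+1}$.
- On receiving the $i$-th reverse call, and before answering it, choose $e'_{m+i}$.
- When the method stops, after $t$ forward and $k$ reverse calls, choose all the remaining vectors.

We check that each answer is determined by the vectors chosen up to that time. The arguments $\lambda'$ and $\xi$ of a call enter additively and play no role. Every submitted point satisfies $Pw^1=0$, and there the nonlinear term vanishes together with its derivative. A submitted vector is also orthogonal to every vector chosen after its submission.

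Consequently, applying $U$ in the $i$-th forward call involves only $e_0,\dots,e_{i+1}$. Applying $V_\pm$ in the $i$-th reverse call involves only $e'_1,\dots,e'_{m+i}$. The maps $U^\top$ and $V_\pm^\top$, which occur in the calls of the other type, do not raise indices and so involve only vectors already chosen. Apart from $Ue_0=\bar qe_0$, every link used in an answer has weight $+q$. The answers therefore depend neither on the sign nor on the final values of $t$ and $k$.

The method thus makes the same calls and returns the same vector on both problems. On one of them its error is at least $\frac12\|\nabla f_+(0)-\nabla f_-(0)\|$. The theorem follows from (11) and (12). ∎

### Proof of Corollary 2.1

The first statement combines Theorems 2.4 and 2.5. If $t+k\le N$, then $sq^t+q^k\ge2\sqrt{sq^N}$, which gives the lower bound in the second statement.

For the upper bound, the estimate $3\kappa$ suffices when $sq^N>1$. Otherwise, let $k$ be the largest integer with $q^k\ge\sqrt{sq^N}$. Then $0\le k\le N$. With $t=N-k$, both $sq^t$ and $q^k$ are at most $\frac43\sqrt{sq^N}$, and Theorem 2.4 gives the claim. ∎
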